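# Wavelets for Lagrange Multipliers and Boundary Controls on Arbitrary Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The wavelet treatment of Dirichlet boundary control by fictitious domains and Lagrange multipliers rests on a wavelet Riesz basis for the multiplier space. The bases in use need a regular boundary, and their constants depend on its shape. We show that no geometric assumption is necessary. For every $s>0$ and *every* compact set $\Gamma\subset[0,1]^n$, the space of $H^{-s}$ distributions supported on $\Gamma$ has a Riesz basis of compactly supported wavelets with vanishing moments of any prescribed order. The Riesz constants and the bounds on the supports and on the number of wavelets per cell are *independent of $\Gamma$*. The trace space with its quotient norm also has a compactly supported Riesz basis. The two bases are biorthogonal up to an arbitrarily small prescribed error.

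Consequently, if the state equation is coercive on the fictitious domain, the $\ell_2$–optimality system has a condition number bounded independently of the control set and the observation set. For multilinear elements on a uniform grid with $N$ nodes and constraints at arbitrary nodes, the wavelets are built and applied in $\mathcal O(N)$ operations. The discrete control problem is then solved to relative algebraic accuracy $\tau$ in $\mathcal O(N\log(2/\tau))$ operations, with large but geometry–independent constants.

Finally, a lower bound shows that the customary $L_2$–stability cannot be retained. On finite unions of spheres in dimension $n\ge2$, bases with a bounded number of elements of nonzero mean cannot be uniformly stable both in $L_2$ and, after a diagonal scaling, in the multiplier space.

**Key words:** Optimal control, fictitious domain, Lagrange multiplier, trace space, arbitrary compact set, wavelets, Riesz basis, preconditioning.

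**AMS subject classification:** 42C40, 46E35, 65K10, 65N55.

## 1 Introduction

Our model problem is to find a *state* $y$ and a *control* $u$ which minimize

$$\mathcal J(y,u)=\tfrac\omega2\|T(y-y_\square)\|_Z^2+\tfrac12\|u\|_U^2, \tag{1.1}$$

where $y$ solves a second order elliptic equation and takes the Dirichlet values $u$ on a set $\Gamma$. Here $\omega>0$ is a weight, $y_\square$ is a target, and $T$ is the trace on an observation set $\Gamma_y$.

Kunoth [K1] embeds the domain into a cube, appends the Dirichlet condition by a Lagrange multiplier and expands all unknowns in wavelets. The norms in (1.1) are replaced by equivalent $\ell_2$–norms, which gives a *representer* of $\mathcal J$. For stable discretizations, the optimality system then has a condition number bounded independently of the refinement level.

A fictitious domain is meant to cope with complicated or moving boundaries. The bound, however, depends on the boundary, which must be regular enough to carry one of the known wavelet bases. We ask how much of this dependence can be removed.

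### 1.1 Lagrange Multipliers without Boundary Regularity

Let $\square=(0,1)^n$ and $Y=H^1(\square)$. All spaces are real. Let $a(\cdot,\cdot)$ be the bilinear form of a second order differential operator with bounded coefficients, not necessarily symmetric, such that

$$a(v,v)\ge\alpha\|v\|_Y^2,\qquad |a(v,w)|\le\beta\|v\|_Y\|w\|_Y,\qquad v,w\in Y, \tag{1.2}$$

with $\alpha>0$. For a compact set $\Gamma\subset\overline\square$ and $s>0$ put

$$H^{-s}_\Gamma:=\{p\in H^{-s}(\mathbb R^n):\ \operatorname{supp}p\subset\Gamma\}.$$

Its dual is the *trace space* $H^s(\mathbb R^n)/\overline{C_0^\infty(\mathbb R^n\setminus\Gamma)}$.

One has $Y'=H^{-1}_{\overline\square}$ with equivalent norms. We equip the multiplier space $Q:=H^{-1}_\Gamma$ with the norm of $Y'$ and take $U:=Q'$ as control space. The trace operator $B:Y\to U$ is the adjoint of the inclusion $Q\subset Y'$, so that

$$\|u\|_U=\min\{\|v\|_Y:\ Bv=u\}. \tag{1.3}$$

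For the boundary of a Lipschitz domain, $U=H^{1/2}(\Gamma)$. The space $Z$ and the operator $T$ are defined in the same way from a compact set $\Gamma_y\subset\overline\square$. The choice $\Gamma_y=\overline\square$ gives $Z=Y$.

With $\langle Av,w\rangle=a(v,w)$ and data $f\in Y'$, $y_\square\in Y$, the constraint for (1.1) is

$$\begin{pmatrix}A&B'\\B&0\end{pmatrix}\begin{pmatrix}y\\p\end{pmatrix}=\begin{pmatrix}f\\u\end{pmatrix}. \tag{1.4}$$

The inf–sup constant of $B$ equals one. Thus (1.4) is well–posed uniformly in $\Gamma$, and the geometry can enter the condition numbers only through the basis for $Q$.

For standard bases it does enter. Let $\Gamma$ consist of two concentric spheres of radii $1/4$ and $1/4+t$, with normalized surface measures $\mu_1,\mu_2$. As $t\to0$, the norms $\|\mu_i\|_Q$ stay bounded below, whereas $\|\mu_1-\mu_2\|_Q^2=\mathcal O(t)$ by integration along rays. If every basis function lives on one sphere, the expansions of $\mu_1$ and $\mu_2$ involve disjoint sets of indices. The Gramian then has a condition number at least of order $1/t$, whatever the diagonal scaling.

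### 1.2 Geometry–Independent Representers

Our main result, Theorem 2.2, provides a compactly supported wavelet Riesz basis for $H^{-s}_\Gamma$ for all compact $\Gamma$ and all $s>0$, with bounds independent of $\Gamma$. The set may have cusps, nearly touching parts, infinitely many components or varying dimension. No measure on $\Gamma$ is given or used.

Up to a factor $1\pm\varepsilon$, the basis is orthonormal for a fixed multilevel norm of the type in [BPX] on the ambient space. Under (1.2), the condition numbers of the $\ell_2$–systems of [K1] thereby become independent of $\Gamma$ and $\Gamma_y$, see Corollary 4.1. For nodal constraints on uniform grids the construction has linear cost, see Section 4.2.

One convention of [K1] has to be given up. There the wavelets are stable in $L_2$ and are adapted to other norms by a diagonal scaling. Theorem 4.4 shows that this is incompatible with geometry–independent constants if all but a bounded number of the basis functions have mean zero.

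The approach of [K1] has been developed further in [BK, K2, P], and the LBB condition for the multipliers is analyzed in [DK]. Wavelets on piecewise smooth or triangulated manifolds are constructed in [DS, DSt], with constants depending on the manifold. Jonsson [J] treats certain Ahlfors regular fractals. For self–similar sets his characterization is extended to negative orders in [CCGHM]. The bases in [AH] on spaces of homogeneous type, and those in [TW, HM] on general surfaces and point clouds, are orthonormal in an $L_2$–space. For descriptions of Sobolev traces on irregular sets we refer to [Ch, FIL, Ty]. Preconditioners of linear size for arbitrary symmetric diagonally dominant matrices are given in [LPS]. We know of no published construction of a local Riesz basis for $H^{-s}_\Gamma$, or for its dual, on general compact sets.

Several of our tools are borrowed. The cellwise separation of functions with vanishing moments by orthogonal transformations follows [TW]. Localization by polynomials of an additive Schwarz operator is taken from [KPY]. The level–by–level correction of local functions is related to smoothed aggregation [VBM] and to operator–adapted wavelets [O]. We also use the Newton–Schulz iteration [H].

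There are two new ingredients. One is a correction whose errors do not accumulate over the levels and whose supports remain proportional to the mesh size. The other is a limit argument which turns redundant local frames into a basis.

Section 2 introduces the multilevel norms and states the main theorem, which is proved in Section 3. Sections 4.1 and 4.2 treat the control problem and the computational work. Section 4.3 contains the lower bound.

## 2 The Multilevel Concept

Fix $s>0$ and an integer $d\ge2$ with $d>s+1/2$. In Sections 2 and 3, the constants in $\lesssim$ and $\sim$ depend only on $n,s,d$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ without subscript refer to $\ell_2$. We write $\mathcal B(E,r)$ for the closed $r$–neighborhood of a set or point $E$ in the maximum norm. As in [K1], $\mathbf c^T\Psi=\sum_\lambda c_\lambda\psi_\lambda$.

Let $h_j=16^{-j}h_0$. We treat two cases together.

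**(C)** *The continuous case.* Here $X=H^{-s}_\Gamma$ for a compact set $\Gamma\subset\overline\square$, and $h_0=1$, $J=\infty$.

**(D)** *The discrete case.* Here $s=1$ and $d=2$. The space $Y_h\subset Y$ consists of the continuous multilinear elements on the uniform grid of dyadic mesh size $h\le1/8$. The space $X$ is spanned by the Dirac measures at an arbitrary set $\Gamma_h$ of grid nodes. We choose $h_0\in\{1,2,4,8\}$ and $J$ such that $h_J=h$.

Let $\mathcal C_j$ be the set of *cells* $h_j(k+[0,1)^n)$, $k\in\mathbb Z^n$, which meet $\overline\square$. The cells $E'\in\mathcal C_{j+1}$ contained in $E\in\mathcal C_j$ are its *children*.

Let $\varphi$ be the tensor product cardinal B–spline of order $d$, supported in $[0,d]^n$. Put

$$\varphi_{j,k}:=h_j^{s-n/2}\varphi(\cdot/h_j-k),\qquad M_jp:=(\langle p,\varphi_{j,k}\rangle)_{k\in\mathbb Z^n}.$$

For $p\in X$ we regard the *moments* $M_jp$ as a vector in $\ell_2(\Delta_j)$, where $\Delta_j$ is the finite set of those $k$ for which $\operatorname{supp}\varphi_{j,k}$ meets $\overline\square$. The *tail inner products* are

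$$(p,q)_j:=\sum_{i=j}^J(M_ip,M_iq),\qquad |p|_j^2:=(p,p)_j. \tag{2.1}$$

**Lemma 2.1** *In both cases the following holds for $p\in X$ and all levels $j$.*

(a) *One has $|p|_0\sim\|p\|_{H^{-s}}$ in case* (C) *and $|p|_0\sim\|p\|_{Y_h'}$ in case* (D).

(b) *For $j<J$ one has $\|M_jp\|\le\gamma\|M_{j+1}p\|$ with $\gamma:=16^s$.*

(c) *For smooth $\eta$ one has $\eta p\in X$ and*
$$|\eta p|_j\lesssim\|\eta\|_{(j)}|p|_j,\qquad \|\eta\|_{(j)}:=\max_{|\sigma|\le d}h_j^{|\sigma|}\|\partial^\sigma\eta\|_{L_\infty}.$$

(d) *If $p_E\in X$ is supported in $\mathcal B(E,rh_j)$ for each $E\in\mathcal C_j$, then*
$$\Big|\sum_Ep_E\Big|_j^2\le(2r+d+2)^n\sum_E|p_E|_j^2.$$

**Proof:** Let $P_i$ be the $L_2(\mathbb R^n)$–orthogonal projector onto the splines of order $d$ and mesh size $2^{-i}$, and let $P_{-1}=0$. We use the standard equivalence

$$\|p\|_{H^{-s}}^2\sim\sum_{i\ge0}4^{-is}\|(P_i-P_{i-1})p\|_{L_2}^2,\qquad 0<s<d-\tfrac12,$$

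see [D]. By summing a geometric series, the right hand side is equivalent to $\sum_i4^{-is}\|P_ip\|_{L_2}^2$. Since $\|P_ip\|_{L_2}$ increases with $i$, every fourth term suffices. The $L_2$–stability of B–splines and a dilation now give, for all $p\in H^{-s}(\mathbb R^n)$,

$$\sum_{i=j}^\infty\|M_ip\|^2\sim\|p\|_{-s,j}^2,\qquad \|v\|_{t,j}:=\|(h_j^{-2}-\Delta)^{t/2}v\|_{L_2}. \tag{2.2}$$

In case (C) this proves (a). Multiplication by $\eta$ has norm $\lesssim\|\eta\|_{(j)}$ with respect to $\|\cdot\|_{0,j}$ and $\|\cdot\|_{d,j}$. Interpolation and duality yield (c).

In case (D), let $\Sigma_h\subset L_2(\mathbb R^n)$ be the space of multilinear splines of mesh size $h$. Let $\tilde p\in\Sigma_h$ represent $p$ on $\Sigma_h$ in the $L_2$ inner product. Then $M_i\tilde p=M_ip$ for $i\le J$, and $\|M_i\tilde p\|\sim h_i\|\tilde p\|_{L_2}$ for $i\ge J$. The $L_2$–projector onto $\Sigma_h$ is stable in the $H^1$–seminorm. Hence (2.2) gives

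$$|p|_j\sim\|\tilde p\|_{-1,j}\sim\sup_{v\in\Sigma_h}\frac{\langle p,v\rangle}{\|v\|_{1,j}}.$$

With the nodal interpolant $I_h$ we have $\langle\eta p,v\rangle=\langle p,I_h(\eta v)\rangle$. The product rule for differences gives $\|I_h(\eta v)\|_{1,j}\lesssim\|\eta\|_{(j)}\|v\|_{1,j}$, which proves (c). Part (a) follows because $Y_h$ extends boundedly into $\Sigma_h$ by reflection and a nodal cut–off.

For (b), write $\varphi=\sum_la_l\varphi(16\cdot-l)$. Here $a_l\ge0$, $\sum_la_l=16^n$ and $\sum_ka_{l-16k}=1$. By Schur's test, the matrix $(16^{s-n/2}a_{l-16k})_{k,l}$, which maps $M_{j+1}p$ to $M_jp$, has norm at most $16^s$.

For (d), the support of any $\varphi_{i,k}$ with $i\ge j$ meets at most $(2r+d+2)^n$ of the sets $\mathcal B(E,rh_j)$. Apply the Cauchy–Schwarz inequality to each moment. ∎

By (a) and (b), each $|\cdot|_j$ is a Hilbert norm on $X$, and $\ker M_{j+1}\subset\ker M_j$. We can now state the main result.

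**Theorem 2.2** *For $0<\varepsilon\le1/2$ there are $\rho$ and $m_*$, depending only on $n,s,d,\varepsilon$, such that in both cases $X$ contains a collection*

$$\Psi=\Psi_*\cup\bigcup_{0\le j<J}\ \bigcup_{E\in\mathcal C_j}\Psi_E$$

*with the following properties.*

(I) Riesz basis property: *$\Psi$ is a Riesz basis for $X$, and*
$$(1-\varepsilon)\|\mathbf c\|^2\le|\mathbf c^T\Psi|_0^2\le(1+\varepsilon)\|\mathbf c\|^2. \tag{2.3}$$
*In particular, its Riesz bounds in $H^{-s}$, respectively $Y_h'$, depend only on $n,s,d$.*

(II) Locality: *$\Psi_*$ and each $\Psi_E$ have at most $m_*$ elements. For $E\in\mathcal C_j$, the elements of $\Psi_E$ are supported in $\mathcal B(E,\rho h_j)$.*

(III) Vanishing moments: *For $E\in\mathcal C_j$, the elements of $\Psi_E$ annihilate all $\varphi_{j,k}$, and hence all polynomials of coordinate degree less than $d$.*

**Corollary 2.3** *In case* (C) *there are functions $\hat\psi_\lambda\in H^s(\mathbb R^n)$ whose traces form a Riesz basis for $(H^{-s}_\Gamma)'$, with bounds depending only on $n,s,d$. They satisfy*

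$$\|\langle\Psi,\hat\Psi\rangle-\mathbf I\|\le\varepsilon.$$

*All of them have compact support. If $\psi_\lambda\in\Psi_E$ with $E\in\mathcal C_j$, then $\hat\psi_\lambda$ is supported in $\mathcal B(E,(\rho+d)h_j)$.*

**Proof:** Put $\hat\psi_\lambda:=\sum_{i,k}(M_i\psi_\lambda)_k\,\varphi_{i,k}$. By (2.2) and duality, the series converges in $H^s$. For $\psi_\lambda\in\Psi_E$ only levels $i>j$ contribute, which gives the bound on the support.

Since $\langle p,\hat\psi_\lambda\rangle=(p,\psi_\lambda)_0$, the matrix $\langle\Psi,\hat\Psi\rangle$ is the Gramian in (2.3). Thus the isomorphism $u\mapsto\langle\Psi,u\rangle$ from $X'$ onto $\ell_2$ maps the traces to the columns of a matrix within $\varepsilon$ of $\mathbf I$. ∎

The proof of Theorem 2.2 runs from fine to coarse levels, in three steps.

**Step 1 — Adding One Level.** We replace $(\cdot,\cdot)_j$ by a nearby inner product which has a local Parseval frame. Passing from level $j+1$ to level $j$ adds the term $\|M_jp\|^2$. We correct the frame so that the error is small *relative to this single term*. The errors of all levels then sum to a small multiple of $|p|_0^2$.

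**Step 2 — Removing the Redundancy.** We let the starting level tend to infinity. The operator–valued measures defined by the frames converge to a spectral measure. This splits $X$ into orthogonal local subspaces.

**Step 3 — Extracting the Wavelets.** In each local subspace, the elements with vanishing moments have bounded codimension. The wavelets span the complements between consecutive levels.

## 3 Construction of the Wavelets

### 3.1 Local Inner Products

Let $0<\delta\le1/2$. For an inner product $[\cdot,\cdot]$ on $X$ write $[p]^2=[p,p]$. We call it *$\delta$–close at level $j$* if

$$\big|[p]^2-|p|_j^2\big|\le\delta|p|_j^2,\qquad p\in X.$$

We call it *$r$–local* if there are countably many $\theta_\nu\in X$ and points $x_\nu\in\overline\square$ with

$$\operatorname{supp}\theta_\nu\subset\mathcal B(x_\nu,r),\qquad\sum_\nu[p,\theta_\nu]^2=[p]^2\quad\text{for all }p\in X. \tag{3.1}$$

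Such a Parseval frame satisfies $p=\sum_\nu[p,\theta_\nu]\theta_\nu$ and $[\sum_\nu c_\nu\theta_\nu]\le\|\mathbf c\|$.

**Lemma 3.1** *There is $\rho_0=\rho_0(n,s,d,\delta)$ such that for every level $j$ some $\rho_0h_j$–local inner product is $\delta$–close at level $j$.*

**Proof:** For $E\in\mathcal C_j$, let $L_E$ be the closed subspace of elements of $X$ supported in $\mathcal B(E,h_j)$. Let $P_E$ be the $(\cdot,\cdot)_j$–orthogonal projector onto $L_E$, and put $P=\sum_EP_E$. Lemma 2.1(d) gives $|Pp|_j^2\lesssim\sum_E|P_Ep|_j^2=(Pp,p)_j$. Hence $P$ has norm $\lesssim1$.

Choose smooth functions $\chi_E$, supported in $\mathcal B(E,h_j)$, with $\|\chi_E\|_{(j)}\lesssim1$ and $\sum_E\chi_E=1$ near $\overline\square$. Apply Lemma 2.1(c) to $\sum_E\pm\chi_E$ and average over the signs. This gives $\sum_E|\chi_Ep|_j^2\lesssim|p|_j^2$, and therefore

$$|p|_j^2=\sum_E(P_Ep,\chi_Ep)_j\lesssim(Pp,p)_j^{1/2}\,|p|_j.$$

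Thus the spectrum of $P$ lies in a fixed compact subinterval of $(0,\infty)$. Moreover, $P_Ep=0$ unless $\operatorname{supp}p$ comes within $dh_j$ of $\mathcal B(E,h_j)$. So $P$ enlarges supports by at most $(d+3)h_j$.

Take a polynomial $\zeta$ with $|(t\zeta(t)^2)^{-1}-1|\le\delta$ on that interval, and put

$$[p,q]:=\big((P\zeta(P)^2)^{-1}p,q\big)_j.$$

This inner product is $\delta$–close at level $j$. Let $(e_\nu)$ consist of orthonormal bases of all the $L_E$, and attach to each $e_\nu$ a point $x_\nu\in E\cap\overline\square$. Since $\sum_\nu(p,e_\nu)_j^2=(Pp,p)_j$, the elements $\theta_\nu=\zeta(P)e_\nu$ satisfy (3.1) with $r=(2+(d+3)\deg\zeta)h_j$. ∎

Now let $j<J$, and let $[\cdot,\cdot]$ be $\delta$–close at level $j+1$. Write $M=M_j$. Let $M^*:\ell_2(\Delta_j)\to X$ be the adjoint of $M$ with respect to $[\cdot,\cdot]$, and put $\mathbf G:=MM^*$. Then

$$(\mathbf G\mathbf c,\mathbf c)=\sup_{p\in X}\frac{(\mathbf c,Mp)^2}{[p]^2}.$$

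Recall that $\|Mp\|\le\gamma|p|_{j+1}$. If $\mathbf G'$ belongs to a second inner product which is $\delta$–close at level $j+1$, it follows that

$$0\le\mathbf G\le2\gamma^2\mathbf I,\qquad\|\mathbf G-\mathbf G'\|\le3\gamma^2\delta. \tag{3.2}$$

A matrix indexed by $\Delta_j$ has *bandwidth* $b$ if its entries vanish for $|k-l|_\infty>b$. If $[\cdot,\cdot]$ is $rh_j$–local, then

$$M^*\mathbf e_k=\sum_\nu(M\theta_\nu)_k\theta_\nu,\qquad\mathbf G=\sum_\nu(M\theta_\nu)(M\theta_\nu)^T. \tag{3.3}$$

In that case $\mathbf G$ has bandwidth $2r+d$, and $M^*\mathbf e_k$ is supported within $(2r+d/2)h_j$ of the center of $\operatorname{supp}\varphi_{j,k}$.

An exact isometry from the norm $[p]$ to the norm $([p]^2+\|Mp\|^2)^{1/2}$ is

$$(I+M^*M)^{-1/2}=I-M^*g(\mathbf G)M,\qquad g(t):=\frac{1-(1+t)^{-1/2}}t=\frac1{1+t+\sqrt{1+t}}.$$

We approximate $g(\mathbf G)$ by a banded matrix. It is essential that the bandwidth does not depend on how local $[\cdot,\cdot]$ is. For an integer $b\ge1$, let $\mathcal T_b$ multiply the $(k,l)$ entry of a matrix by $\prod_{i=1}^n(1-|k_i-l_i|/b)_+$.

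**Lemma 3.2** *There are a polynomial $\pi$ and an integer $b$, depending only on $n,s,d,\delta$, with the following property. For every inner product which is $\delta$–close at level $j+1$, the matrix $\mathbf F:=\mathcal T_b\,\pi(\mathbf G)$ is symmetric, has bandwidth $b$ and satisfies*

$$\|\mathbf F-g(\mathbf G)\|\lesssim\delta. \tag{3.4}$$

**Proof:** Choose $\pi$ with $|\pi-g|\le\delta$ on $[0,2\gamma^2]$. Let $\mathbf G'$ belong to the inner product of Lemma 3.1 at level $j+1$, and put $\mathbf F'=\pi(\mathbf G')$. Then $\|\mathbf F'\|\le1$. By (3.3), $\mathbf F'$ has a bandwidth $b'$ depending only on $n,s,d,\delta$.

The function $g$ is analytic near $[0,2\gamma^2]$. Cauchy's formula and (3.2) therefore give $\|g(\mathbf G)-g(\mathbf G')\|\lesssim\delta$. Hence $\|\pi(\mathbf G)-\mathbf F'\|\lesssim\delta$.

The multiplier defining $\mathcal T_b$ is positive semidefinite with unit diagonal, so $\mathcal T_b$ does not increase the spectral norm. Thus $\|\mathbf F-\mathcal T_b\mathbf F'\|\lesssim\delta$. Finally, Schur's test gives

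$$\|\mathcal T_b\mathbf F'-\mathbf F'\|\le(2b'+1)^n\,nb'/b,$$

which is at most $\delta$ for large $b$. ∎

### 3.2 Adding One Level

Using $\mathbf F$ in place of $g(\mathbf G)$ would cause an error of a constant times $\delta$, which does not close an induction. One Newton–Schulz step reduces it to order $\delta^2$. Define

$$\begin{aligned}\mathbf R&:=-2\mathbf F+\mathbf F\mathbf G\mathbf F+(\mathbf I-\mathbf F\mathbf G)(\mathbf I-\mathbf G\mathbf F),\\ \hat{\mathbf F}&:=\mathbf F+\tfrac12(\mathbf I-\mathbf F\mathbf G)\mathbf R,\qquad\mathbf D:=\mathbf I-\mathbf G\hat{\mathbf F},\\ W&:=I-M^*\hat{\mathbf F}M.\end{aligned} \tag{3.5}$$

**Proposition 3.3** *There is $\delta_0=\delta_0(n,s,d)\in(0,1/2]$ such that the following holds for $\delta\le\delta_0$ and $\rho:=\max\{\rho_0,16(b+d)\}$. Let $[\cdot,\cdot]_{j+1}$ be $\delta$–close at level $j+1$ and $\rho h_{j+1}$–local, with frame $(\theta_\nu)$.*

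*Then $W$ and $\mathbf D$ are invertible, $\|\hat{\mathbf F}\|+\|\mathbf D^{-1}\|\lesssim1$, and*

$$[p,q]_j:=[W^{-1}p,W^{-1}q]_{j+1}=[p,q]_{j+1}+(\mathbf ZMp,Mq) \tag{3.6}$$

*for a symmetric matrix $\mathbf Z$ with $\|\mathbf Z-\mathbf I\|\le\delta$. This inner product is $\delta$–close at level $j$. It is $\rho h_j$–local, with frame $(W\theta_\nu)$ and the same points $x_\nu$.*

**Proof:** One has $-2g+tg^2+(1-tg)^2=0$. So (3.2) and (3.4) imply

$$\|\mathbf R\|\lesssim\delta,\qquad\|\hat{\mathbf F}-g(\mathbf G)\|\lesssim\delta,\qquad\|\mathbf D-(\mathbf I+\mathbf G)^{-1/2}\|\lesssim\delta.$$

For small $\delta_0$ it follows that $\|\mathbf D^{-1}\|\lesssim1$. Direct multiplication gives

$$MW=\mathbf DM,\qquad W^{-1}=I+M^*\hat{\mathbf F}\mathbf D^{-1}M. \tag{3.7}$$

Consider the self–adjoint operators $W^\circ=I-M^*\mathbf FM$ and $R=M^*\mathbf RM$. By (3.5),

$$W^\circ(I+M^*M)W^\circ=I+R,\qquad W=W^\circ(I-\tfrac12R).$$

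Consequently,

$$W^*(I+M^*M)W=I-\tfrac34R^2+\tfrac14R^3=I-M^*\mathbf HM,$$

where $\mathbf H=\tfrac34\mathbf R\mathbf G\mathbf R-\tfrac14\mathbf R\mathbf G\mathbf R\mathbf G\mathbf R$ is symmetric and $\|\mathbf H\|\lesssim\delta^2$.

Evaluate this identity at $W^{-1}p$ and $W^{-1}q$, and use $MW^{-1}=\mathbf D^{-1}M$. This gives (3.6) with

$$\mathbf Z=\mathbf I+\mathbf D^{-T}\mathbf H\mathbf D^{-1}.$$

Since $\|\mathbf Z-\mathbf I\|\lesssim\delta^2$, we have $\|\mathbf Z-\mathbf I\|\le\delta$ for small $\delta_0$. Hence

$$\big|[p]_j^2-|p|_j^2\big|\le\delta|p|_{j+1}^2+\delta\|Mp\|^2=\delta|p|_j^2.$$

As $W$ is an isometry, $(W\theta_\nu)$ is a Parseval frame for $[\cdot,\cdot]_j$.

It remains to bound the supports. Measure lengths in units of $h_j$, and put $r=\rho/16\ge b+d$ and $t=r+d/2$. The vector $M\theta_\nu$ involves only splines centered within $t$ of $x_\nu$. The matrices $\mathbf G$, $\mathbf R$ and $\hat{\mathbf F}$ have bandwidths $2t$, $2b+4t$ and $3b+6t$. By (3.3), applying $M^*$ adds at most $t+r$. So $W\theta_\nu$ is supported within

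$$t+(3b+6t)+(t+r)=9r+4d+3b\le16r=\rho$$

of $x_\nu$. ∎

The last inequality is the reason for the refinement factor 16. From now on we fix $\delta=\min\{\delta_0,\varepsilon/2\}$ and the corresponding $\rho$.

### 3.3 Orthogonal Local Subspaces

**Proposition 3.4** *In both cases there are inner products*

$$[p,q]_j=\sum_{i=j}^J(\mathbf Z_iM_ip,M_iq),\qquad\mathbf Z_i=\mathbf Z_i^T,\quad\|\mathbf Z_i-\mathbf I\|\le\delta, \tag{3.8}$$

*operators $W_j$ for $j<J$, and closed subspaces $X_E$ with the following properties.*

(a) *$W_j$ is an isometry from $(X,[\cdot,\cdot]_{j+1})$ onto $(X,[\cdot,\cdot]_j)$ which fixes every element of $\ker M_j$.*

(b) *$X=\bigoplus_{E\in\mathcal C_j}X_E$, orthogonally for $[\cdot,\cdot]_j$. The elements of $X_E$ are supported in $\mathcal B(E,\rho h_j)$.*

(c) *For $E\in\mathcal C_j$ with $j<J$ one has $X_E=W_j\bigoplus_{E'}X_{E'}$, where $E'$ runs over the children of $E$.*

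**Proof:** In case (D), the Dirac measures at $\Gamma_h$, multiplied by $h^{n/2-1}$, form an orthonormal basis for $[\cdot,\cdot]_J:=(\cdot,\cdot)_J$. Apply Proposition 3.3 for $j=J-1,\dots,0$. At each level the frame is an orthonormal basis. Let $X_E$ be the span of those of its elements for which $x_\nu\in E$. This proves the assertion.

In case (C), start at a level $m$ with Lemma 3.1 and apply Proposition 3.3 for $j=m-1,\dots,0$. We mark the resulting objects by a superscript $(m)$ and let $m\to\infty$.

*Convergence of the inner products.* For fixed $j$, the matrices $\mathbf Z_j^{(m)}$, $\hat{\mathbf F}_j^{(m)}$ and $(\mathbf D_j^{(m)})^{-1}$ are bounded and have a fixed finite size. Pass to a subsequence along which they converge for every $j$. Define $[\cdot,\cdot]_j$ by (3.8) with the limits $\mathbf Z_i$. For $j<k\le m$,

$$\big|[p,q]_j^{(m)}-[p,q]_j\big|\le\Big(\max_{j\le i<k}\|\mathbf Z_i^{(m)}-\mathbf Z_i\|\,|p|_j+3|p|_k\Big)|q|_j.$$

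Since $|p|_k\to0$ as $k\to\infty$, we obtain for each fixed $p$

$$\sup_{|q|_j\le1}\big|[p,q]_j^{(m)}-[p,q]_j\big|\to0. \tag{3.9}$$

Let $M_j^*$ be the adjoint of $M_j$ with respect to $[\cdot,\cdot]_{j+1}$. Then

$$[M_j^{*(m)}\mathbf c-M_j^*\mathbf c,\,q]_{j+1}^{(m)}=[M_j^*\mathbf c,q]_{j+1}-[M_j^*\mathbf c,q]_{j+1}^{(m)}.$$

By (3.9), and since $\Delta_j$ is finite, $M_j^{*(m)}\to M_j^*$ in operator norm. By (3.5) and (3.7), the operators $W_j^{(m)}$ and their inverses converge in operator norm as well. The limit $W_j$ satisfies (a).

*Approximate multiplication operators.* For smooth $\eta$ with bounded derivatives put

$$\Phi_j^{(m)}(\eta)p:=\sum_\nu\eta(x_\nu^{(m)})\,[p,\theta_{j,\nu}^{(m)}]_j^{(m)}\,\theta_{j,\nu}^{(m)}.$$

With respect to $[\cdot,\cdot]_j^{(m)}$, this operator is self–adjoint and has norm at most $\max_{\overline\square}|\eta|$. It is the identity for $\eta=1$. Its range consists of distributions supported in $\mathcal B(\operatorname{supp}\eta,\rho h_j)$. Furthermore,

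$$\Phi_j^{(m)}(\eta)=W_j^{(m)}\Phi_{j+1}^{(m)}(\eta)(W_j^{(m)})^{-1}. \tag{3.10}$$

We claim that

$$|\Phi_k^{(m)}(\eta)p-\eta p|_k\le C_\eta h_k|p|_k,\qquad k\le m, \tag{3.11}$$

where $C_\eta$ denotes constants which may depend on $\eta$ and $\rho$, but not on $k$ or $m$.

To see this, drop the indices $k,m$ of the frame and its inner product. For $E\in\mathcal C_k$ choose $x_E\in E$ and put $p_E=\sum_{x_\nu\in E}[p,\theta_\nu]\theta_\nu$. Then $p=\sum_Ep_E$ and $\sum_E[p_E]^2\le[p]^2$, and $p_E$ is supported in $\mathcal B(E,\rho h_k)$. We have

$$\Phi_k^{(m)}(\eta)p-\eta p=\sum_E\sum_{x_\nu\in E}\big(\eta(x_\nu)-\eta(x_E)\big)[p,\theta_\nu]\theta_\nu+\sum_E\big(\eta(x_E)-\eta\big)p_E.$$

The first sum has norm at most $C_\eta h_k|p|_k$ by the frame property. In the second sum, multiply $\eta(x_E)-\eta$ by a cut–off at scale $h_k$ which equals one near $\mathcal B(E,\rho h_k)$. The product has $\|\cdot\|_{(k)}$–norm at most $C_\eta h_k$. Lemma 2.1(c) and (d) now give (3.11).

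*The limit is multiplicative.* The operator $W_{j,k}^{(m)}:=W_j^{(m)}\cdots W_{k-1}^{(m)}$ is an isometry between inner products which are $\delta$–close at levels $k$ and $j$. So (3.10) and (3.11) give

$$\big|\Phi_j^{(m)}(\eta)p-W_{j,k}^{(m)}\,\eta\,(W_{j,k}^{(m)})^{-1}p\big|_j\le C_\eta h_k|p|_j.$$

For fixed $k$, the second operator converges in norm as $m\to\infty$. Since $k$ is arbitrary, $\Phi_j^{(m)}(\eta)$ is a Cauchy sequence in operator norm. Its limit satisfies

$$\Phi_j(\eta)=\lim_{k\to\infty}W_{j,k}\,\eta\,W_{j,k}^{-1},\qquad W_{j,k}:=W_j\cdots W_{k-1},$$

again in operator norm. Each operator on the right is multiplicative in $\eta$. Therefore

$$\Phi_j(\eta_1\eta_2)=\Phi_j(\eta_1)\Phi_j(\eta_2).$$

Self–adjointness and the norm bound pass to the limit by (3.9). The support property and (3.10) pass to the limit by norm convergence.

*The subspaces.* By density, $\Phi_j$ extends to a unital homomorphism from the real algebra $C(\overline\square)$ into the bounded operators on $(X,[\cdot,\cdot]_j)$, with self–adjoint values. By the spectral theorem there is a unique projection–valued Borel measure $\Pi_j$ on $\overline\square$ with $\Phi_j(\eta)=\int\eta\,d\Pi_j$. (Apply [Co, Theorem IX.1.14] to the complexification. By uniqueness, the projections commute with conjugation.) Uniqueness and (3.10) also give $\Pi_j=W_j\Pi_{j+1}W_j^{-1}$.

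For $E\in\mathcal C_j$, let $X_E$ be the range of $\Pi_j(E\cap\overline\square)$. This yields (c) and the orthogonal decomposition in (b). If $\eta=1$ on $E$, then $p=\Phi_j(\eta)p$ for all $p\in X_E$. Shrinking $\operatorname{supp}\eta$ to $\overline E$ gives the support bound in (b). ∎

### 3.4 The Basis

**Proof of Theorem 2.2:** For $E\in\mathcal C_j$ put

$$X_E^0:=X_E\cap\ker M_j.$$

At most $m_0:=(2\rho+d+2)^n$ splines $\varphi_{j,k}$ have supports meeting $\mathcal B(E,\rho h_j)$. Hence $X_E^0$ has codimension at most $m_0$ in $X_E$.

On $\ker M_j$ all coarser moments vanish, so $[\cdot,\cdot]_0$ and $[\cdot,\cdot]_j$ agree there by (3.8). The spaces $X_E^0$, $E\in\mathcal C_j$, are therefore mutually orthogonal for $[\cdot,\cdot]_0$.

If $E'$ is a child of $E$, then $X_{E'}^0\subset\ker M_j$, so its elements are fixed by $W_j$. Proposition 3.4(c) shows that

$$\bigoplus_{E'}X_{E'}^0\subset X_E^0\subset X_E,$$

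and that the first space has codimension at most $m_*:=16^nm_0$ in the last.

With respect to $[\cdot,\cdot]_0$, choose orthonormal bases

$$\Psi_E\ \text{ of }\ X_E^0\ominus\bigoplus_{E'}X_{E'}^0,\qquad\Psi_*\ \text{ of }\ X\ominus\bigoplus_{E\in\mathcal C_0}X_E^0. \tag{3.12}$$

Since $\#\mathcal C_0\le2^n$, properties (II) and (III) hold. The union $\Psi$ is orthonormal for $[\cdot,\cdot]_0$.

If $p$ is orthogonal to $\Psi$, then by induction $p\in\bigoplus_{E\in\mathcal C_j}X_E^0\subset\ker M_j$ for every $j$. Hence $|p|_0=0$, and $\Psi$ is complete. Finally, $|\mathbf c^T\Psi|_0^2$ lies between $(1+\delta)^{-1}\|\mathbf c\|^2$ and $(1-\delta)^{-1}\|\mathbf c\|^2$. This implies (2.3). ∎

## 4 The Control Problem and Its Iterative Solution

We now take $s=1$, $d=2$ and $\varepsilon=1/2$. Fix a piecewise multilinear wavelet basis $\Psi_Y$, scaled to be a Riesz basis for $Y$, for instance one built from [DKU]. Its finite sections $\Psi_{Y,h}$ span $Y_h$. The transformation to the nodal basis and its transpose cost $\mathcal O(N)$ operations, where $N=\dim Y_h$. This basis is independent of the geometry, and we count its constants among those depending on $n$.

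### 4.1 The Coupled System in $\ell_2$

Let $\Psi$ and $\Psi^y$ be the bases of Theorem 2.2 for $\Gamma$ and $\Gamma_y$. Put

$$\mathbf A=\langle\Psi_Y,A\Psi_Y\rangle,\qquad\mathbf B=\langle\Psi,\Psi_Y\rangle,\qquad\mathbf T=\langle\Psi^y,\Psi_Y\rangle,\qquad\mathbf u=\langle\Psi,u\rangle.$$

Let $\mathbf y$ and $\mathbf y_\square$ be the coefficients of $y$ and $y_\square$ in $\Psi_Y$. Following [K1], the representer of (1.1) is

$$\tfrac\omega2\|\mathbf T(\mathbf y-\mathbf y_\square)\|^2+\tfrac12\|\mathbf u\|^2. \tag{4.1}$$

The matrices of the state equation and of the optimality system are

$$\mathbf L=\begin{pmatrix}\mathbf A&\mathbf B^T\\\mathbf B&\mathbf 0\end{pmatrix},\qquad\mathbf N=\begin{pmatrix}\mathbf A&\mathbf B^T&\mathbf 0&\mathbf 0\\\mathbf B&\mathbf 0&\mathbf 0&-\mathbf I\\\omega\mathbf T^T\mathbf T&\mathbf 0&\mathbf A^T&\mathbf B^T\\\mathbf 0&\mathbf 0&\mathbf B&\mathbf 0\end{pmatrix}.$$

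Their discrete versions use $\Psi_{Y,h}$ and the bases of case (D) for two arbitrary node sets $\Gamma_h$ and $\Gamma_{y,h}$.

**Corollary 4.1** *Assume (1.2). The functional (4.1) is equivalent to (1.1), with constants depending only on $n$. The matrices $\mathbf L$, $\mathbf N$ and their inverses are bounded in terms of $n,\alpha,\beta,\omega$ alone, for all compact sets $\Gamma,\Gamma_y\subset\overline\square$. Such bounds also hold for the discrete versions, uniformly in $h$, $\Gamma_h$ and $\Gamma_{y,h}$.*

**Proof:** Property (I) and duality give $\|\mathbf u\|\sim\|u\|_U$ and

$$\|\mathbf B^T\mathbf q\|\sim\|\mathbf q^T\Psi\|_{Y'}\sim\|\mathbf q\|. \tag{4.2}$$

The corresponding statements hold for $Z$ and $\mathbf T$. In the discrete case they hold with $Y_h'$ in place of $Y'$.

We use Brezzi's theorem [BF] in the following form. Suppose the upper left block of a bounded saddle point operator is coercive on the kernel of the constraint, and the constraint has a bounded right inverse. Then the operator has an inverse bounded in terms of these constants. By (1.2) and (4.2), this applies to $\mathbf L$.

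In a system with matrix $\mathbf N$, eliminate the first three unknowns by means of $\mathbf L^{-1}$ and $\mathbf L^{-T}$. The remaining equation has the matrix

$$\mathbf I+\omega\mathbf S^T\mathbf S\ \ge\ \mathbf I,\qquad\mathbf S:=(\mathbf T\ \ \mathbf 0)\,\mathbf L^{-1}\begin{pmatrix}\mathbf 0\\\mathbf I\end{pmatrix}.$$

This bounds $\mathbf N^{-1}$. ∎

The matrix $\mathbf I+\omega\mathbf S^T\mathbf S$ governs the outer gradient iteration of [K1]. For symmetric $\mathbf A$, the matrices $\mathbf A$ and $\mathbf B\mathbf A^{-1}\mathbf B^T$ govern the inner Uzawa iteration. All three now have spectral bounds independent of the geometry.

### 4.2 Computational Work

We count exact arithmetic operations, comparisons and square roots. In case (D), call a cell *occupied* if it contains a node of $\Gamma_h$. For all other cells, $X_E=\{0\}$. The total number $N_\Gamma$ of occupied cells on all levels satisfies

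$$N_\Gamma\lesssim\min\{N,\ (J+1)\,\#\Gamma_h\}.$$

For $E\in\mathcal C_j$, let $\Theta_E$ be a $[\cdot,\cdot]_j$–orthonormal basis of $X_E\ominus X_E^0$. It has at most $m_0$ elements. Let $\Theta_j$ be the union of these bases. The following algorithm stores only their moments and their two–scale relations.

ALGORITHM SETUP

STEP 1: Let $\Theta_J$ consist of the normalized Dirac measures, and set $j=J-1$.

STEP 2: Use the refinement relation of the B–splines to form the matrix $\mathbf M$ with columns $M_j\theta$, $\theta\in\Theta_{j+1}$. Put $\mathbf G=\mathbf M\mathbf M^T$, and compute $\hat{\mathbf F}$ and $\mathbf D$ from Lemma 3.2 and (3.5).

STEP 3: Store $\mathbf I-\mathbf M^T\hat{\mathbf F}\mathbf M$, whose columns express the $W_j\theta$ in terms of $\Theta_{j+1}$. Compute their moments $\mathbf D\mathbf M$.

STEP 4: For each occupied $E\in\mathcal C_j$, collect the $W_j\theta$ with $\theta\in\Theta_{E'}$ for the children $E'$. Split them by an orthogonal transformation into a basis $\Psi_E$ of the kernel of $M_j$ in their span and a remainder $\Theta_E$.

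STEP 5: If $j>0$, decrease $j$ and go to Step 2. Otherwise put $\Psi_*=\Theta_0$.

**Theorem 4.2** *In case* (D), ALGORITHM SETUP *produces a basis as in Theorem 2.2, in factored form, in $\mathcal O(N_\Gamma)$ operations. The map from $\mathbf c$ to the nodal coefficients of $\mathbf c^T\Psi$ and its transpose cost $\mathcal O(N_\Gamma)$ operations. The constants depend only on $n$.*

**Proof:** Together with orthonormal bases of the spaces $X_{E'}^0$, $E'\in\mathcal C_{j+1}$, the collection $\Theta_{j+1}$ is an orthonormal basis of $(X,[\cdot,\cdot]_{j+1})$. The added elements lie in $\ker M_j$. Thus (3.3) justifies Steps 2 and 3.

By Proposition 3.4, the elements collected in Step 4 form a $[\cdot,\cdot]_j$–orthonormal basis of $X_E\ominus\bigoplus_{E'}X_{E'}^0$. Hence Steps 4 and 5 produce the bases (3.12) and the next collection $\Theta_j$.

Only the nonzero rows of $\mathbf M$, and the corresponding rows and columns of the other matrices, are needed. All these matrices have a bounded number of nonzero entries in each row and column. The orthogonal transformations have bounded size and are obtained by Gram–Schmidt orthogonalization. The work on level $j$ is therefore proportional to the number of occupied cells on level $j+1$.

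The same count applies to one step of the transformation, which expresses $\Theta_j$ and the $\Psi_E$, $E\in\mathcal C_j$, in terms of $\Theta_{j+1}$. Summation over $j$ completes the proof. ∎

Passing to a representer changes the minimizer in general, cf. [BK, P]. The bases can also be used with the exact norm (1.3).

Let $\Gamma_h$ consist of the vertices of all closed grid cells in $\overline\square$ which meet $\Gamma$, and define $\Gamma_{y,h}$ likewise. Let $Q_h$ be the span of the Dirac measures at $\Gamma_h$. Let $y_{\square,h}\in Y_h$ converge to $y_\square$ in $Y$. Over $y,w,z\in Y_h$ and $p\in Q_h$ we minimize

$$\tfrac\omega2\|z\|_Y^2+\tfrac12\|w\|_Y^2 \tag{4.3}$$

subject to

$$\begin{aligned}a(y,v)+\langle p,v\rangle&=\langle f,v\rangle&&\text{for all }v\in Y_h,\\ y-w&=0&&\text{on }\Gamma_h,\\ y-z&=y_{\square,h}&&\text{on }\Gamma_{y,h}.\end{aligned} \tag{4.4}$$

Denote the solution by $(y_h,w_h,z_h,p_h)$. The discrete control is $u_h=Bw_h$.

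**Theorem 4.3** *Assume (1.2), and let $\Gamma,\Gamma_y\subset\overline\square$ be arbitrary compact sets.*

(a) *Suppose the node sets, the nodal stiffness matrix, the load vector and $y_{\square,h}$ are given. For $0<\tau<1$, the solution of (4.3), (4.4) can be computed in $\mathcal O(N\log(2/\tau))$ operations with an error of at most $\tau(\|f\|_{Y'}+\|y_{\square,h}\|_Y)$ in $Y^3\times Y_h'$. This includes the construction of the wavelets. The constant depends only on $n,\alpha,\beta,\omega$.*

(b) *As $h\to0$, the pair $(y_h,u_h)$ converges in $Y\times U$ to the minimizer of (1.1) subject to (1.4).*

**Proof:** (a) Write the problem in wavelet coordinates. The constraint operator in (4.4) has a uniformly bounded right inverse: set $w=0$, solve the first two equations with $\mathbf L^{-1}$, and solve the third for $z$ using (4.2) for $\mathbf T$.

On the kernel of the constraint operator, $y$ and $p$ are bounded in terms of $w$. So (4.3) is uniformly coercive there. By Brezzi's theorem, the symmetric optimality matrix and its inverse are uniformly bounded.

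By Theorem 4.2, this matrix can be applied in $\mathcal O(N)$ operations. For a symmetric matrix with condition number $\kappa$, the minimal residual method reduces the residual in $2k$ steps at least by the factor $2((\kappa-1)/(\kappa+1))^k$, see [G]. Starting from zero gives the assertion.

(b) Let $K=\ker B$, and let $K_h$ consist of the functions in $Y_h$ which vanish on $\Gamma_h$. These functions vanish near $\Gamma$, so $K_h\subset K$.

A functional in $Y'$ which annihilates all smooth functions vanishing near $\Gamma$ belongs to $Q$. By the Hahn–Banach theorem, those functions are dense in $K$. Their interpolants lie in $K_h$ for small $h$.

By Céa's lemma, the Galerkin projectors $P_h$ onto $K_h$ for the form $a$ converge strongly to the Galerkin projector $P$ onto $K$. The same holds for the transposed form. Its projectors are conjugate to the adjoints $P_h^*$ by a fixed isomorphism of $Y$, so $P_h^*\to P^*$ strongly. Also, the Galerkin solutions $y_{f,h}\in K_h$ for the load $f$ converge to the solution $y_f\in K$.

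Let $O$ and $O_h$ be the orthogonal projectors of $Y$ onto the complements of the corresponding spaces for $\Gamma_y$. Let $R_h$ be the orthogonal projector onto $Y_h$. Then $O_h\to O$ and $R_h\to I$ strongly.

Given $w\in Y_h$, the constraints force $y=(I-P_h)w+y_{f,h}$, and the best $z$ is $O_h(y-y_{\square,h})$. Therefore

$$w_h=\omega(I+\omega S_h^*S_h)^{-1}S_h^*O_h(y_{\square,h}-y_{f,h}),\qquad S_h:=O_h(I-P_h)R_h.$$

By (1.3), the same formula without $h$, with $S=O(I-P)$, gives the minimal extension $w$ of the exact optimal control.

The operators $S_h$ and $S_h^*$ are uniformly bounded and converge strongly. The inverses in the formula have norm at most one. Hence $w_h\to w$, and the assertion follows. ∎

### 4.3 A Lower Bound

The wavelets of Theorem 2.2 are built for one norm. We close by showing that $L_2$–stability cannot be added to their properties, even for smooth boundaries. A function $p\in L_2(\Gamma)$ is identified with $p$ times the surface measure. The constants in this section depend only on $n$.

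**Theorem 4.4** *Let $n\ge2$. For every integer $m\ge1$ there is a finite union $\Gamma\subset\square$ of disjoint spheres with the following property. Let $\Psi\subset L_2(\Gamma)$ be a collection whose closed span contains the functions which are constant on each sphere. Suppose that at most $K$ of its elements have nonzero mean, and that for some weights $d_\lambda>0$ and all $\mathbf c\in\ell_2$*

$$\begin{aligned}\|\mathbf c\|^2&\le\|\mathbf c^T\Psi\|_{L_2(\Gamma)}^2\le\kappa\|\mathbf c\|^2,\\ \sum_\lambda d_\lambda c_\lambda^2&\le\|\mathbf c^T\Psi\|_{H^{-1}}^2\le\kappa\sum_\lambda d_\lambda c_\lambda^2.\end{aligned} \tag{4.5}$$

*Then $\kappa\gtrsim2^{m/(2K+2)}$.*

**Proof:** For $t>0$ define

$$k(t):=\sup_p\frac{(\int_\Gamma p)^2}{\|p\|_{H^{-1}}^2+t\|p\|_{L_2(\Gamma)}^2},$$

where $p$ runs over the closed span of $\Psi$. By (4.5) and the Cauchy–Schwarz inequality,

$$k(t)\le\tilde k(t)\le\kappa\,k(t),\qquad\tilde k(t):=\sum_\lambda\frac{(\int_\Gamma\psi_\lambda)^2}{d_\lambda+t}. \tag{4.6}$$

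The function $\tilde k$ is rational with at most $K$ poles. We choose $\Gamma$ so that $k(t)$ behaves like $t^{-1/2}$ over a long range.

For $l=0,\dots,m$ take $2^{(2n-3)l}$ spheres of radius $4^{-l}r$. Their centers are distinct fixed points of $\square$, and $r\le4^{-m}$ will be small. Put $c(r)=r^{n-2}$ for $n\ge3$ and $c(r)=1/\log(1/r)$ for $n=2$. Denote the radii by $r_i$. We claim that for small $r$ and all $t>0$,

$$k(t)\sim\sum_ib_i,\qquad b_i:=\min\{c(r_i),\,r_i^{n-1}/t\}. \tag{4.7}$$

For the upper bound, let $v_i$ be a radial function equal to one on the $i$th ball. For $n\ge3$, let it decrease linearly to zero at radius $2r_i$. For $n=2$, let it decrease logarithmically to zero at radius $\sqrt{r_i}$. Then $\|v_i\|_{H^1}^2\lesssim c(r_i)$, and the supports are disjoint for small $r$.

Let $v$ be the sum of those $v_i$ for which $b_i=c(r_i)$. Splitting $1=v+(1-v)$ gives

$$k(t)\le\|v\|_{H^1}^2+t^{-1}\|1-v\|_{L_2(\Gamma)}^2\lesssim\sum_ib_i.$$

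For the lower bound, let $\mu_i$ be the normalized surface measure of the $i$th sphere, and take $p=\sum_ib_i\mu_i$. The $H^{-1}$ inner product has the fundamental solution of $1-\Delta$ as its kernel. Hence $\|\mu_i\|_{H^{-1}}^2\lesssim1/c(r_i)$, while the finitely many mixed products stay bounded as $r\to0$. Since $c(r_i)\to0$, we get for small $r$, independently of $t$,

$$\|p\|_{H^{-1}}^2+t\|p\|_{L_2(\Gamma)}^2\lesssim\sum_ib_i^2\Big(\frac1{c(r_i)}+\frac t{r_i^{n-1}}\Big)\le2\sum_ib_i.$$

As $\int_\Gamma p=\sum_ib_i$, this proves (4.7).

Now $c(4^{-l}r)\sim4^{-(n-2)l}c(r)$ for $l\le m$. With $t_1:=r^{n-1}/c(r)$ we obtain

$$k(t)\sim c(r)\sum_{l=0}^m2^l\min\{1,4^{-l}t_1/t\}\sim c(r)\,(t_1/t)^{1/2},\qquad4^{-m}t_1\le t\le t_1. \tag{4.8}$$

Put $\Lambda=2^{m/(K+1)}$, and divide the range in (4.8) into $K+1$ intervals of the form $[t/\Lambda,\Lambda t]$. The interior of one of them contains none of the $d_\lambda$ occurring in $\tilde k$. For this $t$ one has

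$$\frac1{d_\lambda+t}\le\frac2{d_\lambda+\Lambda t}\quad\text{if }d_\lambda\ge\Lambda t,\qquad\frac1{d_\lambda+t}\le\frac{2/\Lambda}{d_\lambda+t/\Lambda}\quad\text{if }d_\lambda\le t/\Lambda.$$

Together with (4.6) and (4.8), this yields

$$k(t)\le2\tilde k(\Lambda t)+2\Lambda^{-1}\tilde k(t/\Lambda)\lesssim\kappa\,\Lambda^{-1/2}k(t).$$

Hence $\kappa\gtrsim\Lambda^{1/2}$. ∎

No locality was assumed. The theorem applies, for example, to $L_2$–orthonormal bases of the type in [TW] with a fixed number of vanishing moments, for any cluster tree and any diagonal scaling. On the same sets, the bases of Theorem 2.2 have at most $m_*$ elements of nonzero mean and are uniformly stable in $H^{-1}$.

Some questions remain. The constant $\rho$ produced by the proof is very large, and we make no claim of practical efficiency. We do not know whether the exact dual of $\Psi$ can be made local too, since Corollary 2.3 gives biorthogonality only up to $\varepsilon$. Finally, Theorem 4.3(b) contains no rate. The nested iteration of [K1, Theorem 4.6], which removes the logarithmic factor in the work, relies on a rate and is not extended here.

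## References

[AH] P. Auscher, T. Hytönen, *Orthonormal bases of regular wavelets in spaces of homogeneous type*, Appl. Comput. Harmon. Anal. 34, 2013, 266–296.

[BPX] J.H. Bramble, J.E. Pasciak, J. Xu, *Parallel multilevel preconditioners*, Math. Comp. 55, 1990, 1–22.

[BF] F. Brezzi, M. Fortin, *Mixed and Hybrid Finite Element Methods*, Springer, 1991.

[BK] C. Burstedde, A. Kunoth, *Fast iterative solution of elliptic control problems in wavelet discretization*, J. Comput. Appl. Math. 196, 2006, 299–319.

[CCGHM] A.M. Caetano, S.N. Chandler-Wilde, A. Gibbs, D.P. Hewett, A. Moiola, *A Hausdorff-measure boundary element method for acoustic scattering by fractal screens*, arXiv:2212.06594.

[Ch] A.Y. Chikalov, *Traces of Besov and Lizorkin–Triebel spaces to thick subsets of $\mathbb R^n$*, arXiv:2609.19520.

[Co] J.B. Conway, *A Course in Functional Analysis*, 2nd ed., Springer, 1990.

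[D] W. Dahmen, *Wavelet and multiscale methods for operator equations*, Acta Numerica 6, 1997, 55–228.

[DK] W. Dahmen, A. Kunoth, *Appending boundary conditions by Lagrange multipliers: Analysis of the LBB condition*, Numer. Math. 88, 2001, 9–42.

[DKU] W. Dahmen, A. Kunoth, K. Urban, *Biorthogonal spline wavelets on the interval – Stability and moment conditions*, Appl. Comput. Harmon. Anal. 6, 1999, 132–196.

[DS] W. Dahmen, R. Schneider, *Wavelets on manifolds I: Construction and domain decomposition*, SIAM J. Math. Anal. 31, 1999, 184–230.

[DSt] W. Dahmen, R. Stevenson, *Element-by-element construction of wavelets satisfying stability and moment conditions*, SIAM J. Numer. Anal. 37, 1999, 319–352.

[FIL] C. Fefferman, A. Israel, G.K. Luli, *Sobolev extension by linear operators*, J. Amer. Math. Soc. 27, 2014, 69–145.

[G] A. Greenbaum, *Iterative Methods for Solving Linear Systems*, SIAM, 1997.

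[HM] H. Harbrecht, M. Multerer, *Samplets: Construction and scattered data compression*, J. Comput. Phys. 471, 2022, 111616.

[H] N.J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, 2008.

[J] A. Jonsson, *Wavelets on fractals and Besov spaces*, J. Fourier Anal. Appl. 4, 1998, 329–340.

[KPY] R. Kornhuber, D. Peterseim, H. Yserentant, *An analysis of a class of variational multiscale methods based on subspace decomposition*, Math. Comp. 87, 2018, 2765–2774.

[K1] A. Kunoth, *Fast iterative solution of saddle point problems in optimal control based on wavelets*, Comput. Optim. Appl. 22, 2002, 225–259. Numbering refers to the preprint of March 25, 2001.

[K2] A. Kunoth, *Adaptive wavelet schemes for an elliptic control problem with Dirichlet boundary control*, Numer. Algorithms 39, 2005, 199–220.

[LPS] Y.T. Lee, R. Peng, D.A. Spielman, *Sparsified Cholesky solvers for SDD linear systems*, arXiv:1506.08204.

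[O] H. Owhadi, *Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games*, SIAM Rev. 59, 2017, 99–149.

[P] R. Pabel, *Wavelet Methods for PDE Constrained Elliptic Control Problems with Dirichlet Boundary Control*, Diploma Thesis, Universität Bonn, 2005.

[TW] J. Tausch, J. White, *Multiscale bases for the sparse representation of boundary integral operators on complex geometry*, SIAM J. Sci. Comput. 24, 2003, 1610–1629.

[Ty] A.I. Tyulenev, *Almost sharp descriptions of traces of Sobolev $W^1_p(\mathbb R^n)$-spaces to arbitrary compact subsets of $\mathbb R^n$. The case $p\in(1,n]$*, arXiv:2109.07553.

[VBM] P. Vaněk, M. Brezina, J. Mandel, *Convergence of algebraic multigrid based on smoothed aggregation*, Numer. Math. 88, 2001, 559–579.
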